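# On Nearest Neighbor Rules in Extreme Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-nearest neighbor rule is consistent for every distribution, but this guarantee concerns an average error, to which very large inputs contribute almost nothing. We ask whether it survives when the error is replaced by the asymptotic risk in the extremes of Jalalzai, Clémençon and Sabourin. When the extreme directions have a limit law with infinite support, we prove that it does if and only if the norm of the input has a rapidly varying tail. For every continuous radial distribution, we determine the worst limiting excess risk over Lipschitz problems up to absolute constants. It is of order $\min\{1,\sqrt{d/\alpha}\}$ for tail index $\alpha$ in dimension $d$. Under regular variation, the limiting risk is computed exactly. On Pareto-standardized inputs, the rule degenerates into a linear classifier that ignores the dependence structure. On a logistic model, no choice of $k=o(n)$, of decreasing weights or of the norm makes it consistent, whereas a logarithmic change of the radius restores consistency at all levels at once.

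## 1 Introduction

Let $(X,Y)$ be a random pair valued in $\mathbb R^d\times\{-1,+1\}$, $d\ge2$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of it. The $k$-nearest neighbor classifier $g_{n,k}$ ($k$-NN in short) labels a point by a majority vote among the $k$ training inputs closest to it in Euclidean distance. Its reputation rests on two theorems. For $k=1$, its limiting error is at most twice the Bayes error [6]. If $k\to\infty$ and $k/n\to0$, its error converges to the Bayes error [19].

When the predictions that matter concern unusually large inputs, Jalalzai, Clémençon and Sabourin [11] propose to assess a classifier $g$ through

$$L_t(g)=\mathbb P\{Y\ne g(X)\mid \|X\|>t\},\qquad L_\infty(g)=\limsup_{t\to\infty}L_t(g).\tag{1}$$

They show that, for heavy-tailed classes, $L_\infty$ is minimized by a function of the direction $x/\|x\|$, which they learn from the directions of the largest observations. Ordinary $k$-NN is one of the baselines in their experiments, and it deteriorates as the test points move outwards. Yet it is not obvious that it should fail. A remote point has extreme training points as neighbors, and which ones depends on its direction. The rule thus seems to perform the truncation and the projection by itself. This raises the question studied here: *what becomes of the theorems of Stone and of Cover and Hart under the risk $L_\infty$?*

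As far as we know, the question has not been addressed. The developments of [11], such as [4, 5] and those surveyed in [8], concern procedures designed for extremes. The analyses of $k$-NN for unbounded inputs in [3, 9] bound the unconditional risk. Those under covariate shift [12, 20, 21] concern a fixed test distribution and rely on its overlap with the training distribution. In (1), the test distribution leaves every bounded set.

Our starting point is that a ball with a remote center looks like a half-space. This is familiar from unbounded Voronoi cells [13]. Remote half-spaces have also been studied in extreme value theory, for both light and heavy tails [1, 2, 14]. The closest work is that of Scheffler and Stoev [17], who find the limit law of the points of a regularly varying sample that maximize a given homogeneous function. We build on these ideas to obtain:

- a necessary and sufficient condition for consistency in the extremes (Theorem 1);
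- matching bounds on the excess risk, with no assumption of regular variation (Theorem 2);
- the exact risk under regular variation, and the level at which the rule breaks down (Theorem 3);
- an impossibility result that covers learned norms and weights (Theorem 4).

Section 2 sets out the framework and Section 3 states the main results. Section 4 applies them to the logistic model used in [11], and Section 5 concludes. The proofs are in the Appendix.

## 2 Probabilistic Framework - Neighbors of a Remote Point

### 2.1 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm in (1), and $S$ for the unit sphere of $\|\cdot\|$. Set

$$R=\|X\|,\qquad \Theta(x)=x/\|x\|,\qquad \bar G(t)=\mathbb P\{R>t\},\qquad m(x)=\mathbb E[Y\mid X=x].$$

Distance ties are broken by index, and $\operatorname{sgn}0=+1$. A sequence $k=k_n$ is called *intermediate* if it is nondecreasing, $k\to\infty$ and $k/n\to0$.

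**Assumption 1** *The function $\bar G$ is positive and continuous, and $\mathbb P\{\langle a,X\rangle=s\}=0$ for all $a\in\mathbb R^d$ and $s\ne0$. As $t\to\infty$, the law of $\Theta(X)$ given $R>t$ converges weakly to a probability measure $\Phi$.*

**Assumption 2** *There is a Borel function $m_\infty:S\to[-1,1]$ such that, for $\Phi$-almost every $\theta$,*

$$m(x)\to m_\infty(\theta)\quad\text{as }\|x\|\to\infty,\ \Theta(x)\to\theta.\tag{2}$$

We call $\theta$ *regular* if it lies in the support of $\Phi$ and satisfies (2). Let $L_t^*=\inf_gL_t(g)$ for $t\in[0,\infty]$. Under these assumptions (see Appendix A),

$$L_t^*\xrightarrow[t\to\infty]{}L_\infty^*=\frac12-\frac12\int|m_\infty|\,d\Phi.\tag{3}$$

The radius is *regularly varying* with index $\alpha\in(0,\infty)$ if $\bar G(\lambda t)/\bar G(t)\to\lambda^{-\alpha}$ for all $\lambda>1$. It is *rapidly varying* if this ratio tends to $0$ for all $\lambda>1$, as it does for Gaussian, exponential and lognormal tails.

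**Remark 1** (ON THE ASSUMPTIONS) *The first sentence of Assumption 1 holds whenever $X$ is unbounded and has a density. The other conditions are weaker than those of [11], where $R$ is regularly varying with index $1$, $m_\infty$ is continuous and the convergence of $m$ is uniform.*

### 2.2 Half-space Votes

Let $V_{n,k}(a)$ be the average label of the $k$ training points with the largest projections $\langle a,X_i\rangle$.

**Lemma 1** (NEIGHBORS AT INFINITY)

*(i) Let $N$ be a norm that is differentiable at $\theta\in S$. For every $z\in\mathbb R^d$,*

$$N(x-z)-N(x)\to-\langle\nabla N(\theta),z\rangle\quad\text{as }\|x\|\to\infty,\ \Theta(x)\to\theta.$$

*(ii) Under Assumptions 1 and 2, if $k/n\to0$,*

$$\mathbb E L_\infty(g_{n,k})=\frac12-\frac12\int m_\infty(\theta)\,\mathbb E[\operatorname{sgn}V_{n,k}(\theta)]\,\Phi(d\theta)+o(1).$$

Combining (ii) with (3) gives

$$\mathbb E L_\infty(g_{n,k})-L_\infty^*=\int|m_\infty(\theta)|\,\mathbb P\{\operatorname{sgn}V_{n,k}(\theta)\ne\operatorname{sgn}m_\infty(\theta)\}\,\Phi(d\theta)+o(1).\tag{4}$$

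A training point can enter the vote in direction $\theta$ by being well aligned with $\theta$ or by being very large. The tail of $R$ decides which effect prevails.

## 3 The Nearest Neighbor Rule in the Extremes

### 3.1 Consistency and Excess Risk

Throughout this subsection, $\|\cdot\|=|\cdot|$.

**Theorem 1** (STONE'S THEOREM IN THE EXTREMES) *Fix a law of $X$ satisfying Assumption 1 and an intermediate sequence $k$. Consider the following statements.*

*(a) The radius is rapidly varying.*

*(b) For every regression function $m$ satisfying Assumption 2,*

$$\sup_{0\le t\le\infty}\{\mathbb E L_t(g_{n,k})-L_t^*\}\to0.$$

*(c) $\mathbb E L_\infty(g_{n,k})\to L_\infty^*$ whenever $m(x)$ is a Lipschitz function of $\Theta(x)$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). If the support of $\Phi$ is infinite, the three statements are equivalent.*

Heavy tails, which make extrapolation possible in [11], are therefore what defeats $k$-NN. The theorem also suggests a remedy that requires no threshold.

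**Corollary 1** *Suppose that $X$ has a density, that Assumptions 1 and 2 hold and that $R$ is regularly varying. Let $\phi(x)=\log(1+|x|)\,x/|x|$. For intermediate $k$, the $k$-NN rule trained on the pairs $(\phi(X_i),Y_i)$ and evaluated at $\phi(x)$ satisfies the convergence in (b).*

We next measure the failure for an arbitrary continuous law $G$ on $(0,\infty)$ with unbounded support. Define

$$\psi(u)=\limsup_{t\to\infty}\frac{\bar G(e^ut)}{\bar G(t)},\qquad \rho_d(G)=\min\Big\{1,\ \inf\{h>0:\psi(h^2)\le e^{-d}\}\Big\}.$$

Let $\mathcal P_d(G)$ be the set of laws of $(X,Y)$ that satisfy Assumption 1 with $R\sim G$, and for which $\sup_{|x|\ge t}|m(x)-m_\infty(\Theta(x))|\to0$ with a $1$-Lipschitz function $m_\infty$. No restriction is placed on $\Phi$.

**Theorem 2** (SIZE OF THE EXCESS RISK) *For every such $G$, every $d\ge2$ and every intermediate sequence $k$,*

$$\frac{\rho_d(G)}{35}\ \le\ \sup_{P\in\mathcal P_d(G)}\ \limsup_{n\to\infty}\,\{\mathbb E L_\infty(g_{n,k})-L_\infty^*\}\ \le\ 5\,\rho_d(G).$$

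*The lower bound remains valid if $X$ is restricted to $\mathbb R_+^d$.*

**Remark 2** (MOMENTS VERSUS DIMENSION) *For tail index $\alpha$, we have $\rho_d(G)=\min\{1,\sqrt{d/\alpha}\}$. The worst-case excess risk is thus small exactly when the number of finite moments is large compared with the dimension. Increasing the sample size does not remove it.*

### 3.2 Exact Risk under Regular Variation

The norm $\|\cdot\|$ is now arbitrary, and neighbors are still Euclidean.

**Assumption 3** *The radius is regularly varying with index $\alpha\in(0,\infty)$.*

For $a\in\mathbb R^d$, set

$$D(a)=\int\langle a,u\rangle_+^\alpha\,\Phi(du),\qquad \bar m(a)=\frac1{D(a)}\int\langle a,u\rangle_+^\alpha\,m_\infty(u)\,\Phi(du).\tag{5}$$

The function $\bar m$ is defined wherever $D>0$, in particular on the support of $\Phi$. It is a kernel smoothing of $m_\infty$, with a bandwidth set by the tail index.

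Let $M_k(v)$ be the expected sign of a sum of $k$ independent $\pm1$ variables with mean $v$, and let $M_\infty=\operatorname{sgn}$. For a function $v$ valued in $[-1,1]$, put

$$\Lambda_\kappa(v)=\frac12-\frac12\int m_\infty(\theta)\,M_\kappa(v(\theta))\,\Phi(d\theta).$$

**Theorem 3** (LIMITING RISK) *Suppose that Assumptions 1–3 hold. Let $k$ be either fixed, with $\kappa=k$, or intermediate, with $\kappa=\infty$. Let $t_n\to\infty$ in $(0,\infty]$, with $\bar G(\infty)=0$.*

*(i) If $n\bar G(t_n)/k\to\infty$, then $\mathbb E L_{t_n}(g_{n,k})\to\Lambda_\kappa(m_\infty)$.*

*(ii) If $n\bar G(t_n)/k\to0$, then $\mathbb E L_{t_n}(g_{n,k})\to\Lambda_\kappa(\bar m)$, provided, when $\kappa=\infty$, that $\Phi\{\bar m=0,\ m_\infty\ne0\}=0$.*

The limit in (i) is the classical one, namely the Cover–Hart value for $\kappa=1$ and $L_\infty^*$ for $\kappa=\infty$. Case (ii) includes $t_n=\infty$, but the same limit appears as soon as the expected number of training points above the level is $o(k)$. For intermediate $k$, the breakdown thus occurs within the range of the data.

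**Remark 3** (ON THE SUPPORT OF $\Phi$) *If $\Phi$ is carried by the coordinate axes, then $\bar m=m_\infty$ $\Phi$-almost everywhere and the rule is consistent for $L_\infty$. Some condition on the support is therefore needed in Theorem 1.*

Formula (5) simplifies in the standardized setting of [11].

**Corollary 2** (COVER–HART IN THE EXTREMES) *Suppose that Assumptions 1–3 hold with $\alpha=1$ and the $\ell_1$ norm, that $X\in\mathbb R_+^d$, and that the coordinates $X^{(j)}$ have asymptotically equal tails. Then the limits $\pi_j=\lim_{t}\mathbb P\{Y=1\mid X^{(j)}>t\}$ exist, and*

$$\bar m(\theta)=\sum_{j=1}^d(2\pi_j-1)\theta_j\ \text{ on }S\cap\mathbb R^d_+,\qquad \mathbb E L_\infty(g_{n,1})\to\frac1d\sum_{j=1}^d2\pi_j(1-\pi_j).$$

For intermediate $k$, the limiting classifier $\operatorname{sgn}\bar m$ is thus linear, whatever the shape of the Bayes boundary. For $k=1$, the limiting risk is the average of $d$ univariate Cover–Hart risks, as if the rule saw a single coordinate drawn at random. This is a counterpart in classification of the known absence of diversification effects at tail index $1$ [14].

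### 3.3 Tuning the Weights and the Norm

One may hope to repair the rule by weighting the neighbors [16], by choosing $k$ locally [3, 9], or by learning the norm. Fix an intermediate sequence $\bar k_n$, and let $\mathcal N_n(K)$ be the set of all classifiers

$$x\mapsto\operatorname{sgn}\sum_{k=K}^{\bar k_n}w_k(x)\sum_{i=1}^kY^N_{(i)}(x).$$

Here $N$ is any norm, $Y^N_{(i)}(x)$ is the label of the $i$-th nearest neighbor of $x$ for $N$, and $w(x)$ is any probability vector depending measurably on $x$. By summation by parts, $\mathcal N_n(1)$ contains all votes with nonnegative, nonincreasing weights, not all zero, on the first $\bar k_n$ neighbors.

Let $p_\infty=\frac12\int(1+m_\infty)\,d\Phi$ be the asymptotic risk of the constant classifier $-1$.

**Theorem 4** (LIMITS OF TUNING) *Suppose that Assumptions 1–3 hold, that $\Phi$ has a density with respect to surface measure, and that $m_\infty<1$ $\Phi$-almost everywhere. Suppose also that*

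$$\bar m(a)<0\quad\text{whenever }D(a)>0.\tag{6}$$

*For $\varepsilon>0$, let $Q_n(K)$ be the (inner) probability that $L_\infty(g)\ge p_\infty-\varepsilon$ for all $g\in\mathcal N_n(K)$ simultaneously. Then*

$$\liminf_{n\to\infty}Q_n(1)>0\qquad\text{and}\qquad\lim_{K\to\infty}\liminf_{n\to\infty}Q_n(K)=1.$$

If moreover $L_\infty^*<p_\infty$, no selection from $\mathcal N_n(1)$ is consistent in the extremes, even one made by an oracle that knows both the sample and the distribution. The next section shows that this happens in a standard model.

## 4 Illustration on the Logistic Model

Let $\mathbb P\{Y=1\}=p\in(0,1)$. Given $Y=\pm1$, let $X$ have distribution function

$$\exp\Big\{-\Big(\sum_{j=1}^dx_j^{-1/\delta_\pm}\Big)^{\delta_\pm}\Big\},\qquad x\in(0,\infty)^d,$$

where $0<\delta_+<\delta_-<1$. We use the $\ell_1$ norm in (1). The simulations of [11] take $d=4$, $\delta_+=0.1$, $\delta_-=0.5$, balanced classes and five neighbors.

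**Proposition 1** *This model satisfies the hypotheses of Corollary 2, with $\pi_1=\dots=\pi_d=p_\infty=p$. If $p<1/2$, it also satisfies those of Theorem 4. Moreover, $L_\infty^*\to0$ as $\delta_+\to0$, and $L_\infty^*<0.06$ for $d=4$, $\delta_+=0.1$, $\delta_-=0.5$.*

With the parameters of [11], $\bar m$ vanishes on the orthant. The expected asymptotic risk of $5$-NN then converges to exactly $1/2$, although the optimal risk is below $0.06$. The experiments of [11] are run at finite levels, so this value is the end point of the deterioration they display.

If $p$ is lowered to $0.49$, every rule with $k\to\infty$ and $k\le\bar k_n$ has asymptotic risk at least $0.49-o_{\mathbb P}(1)$, however $k$ and the norm are learned.

## 5 Conclusion

Far from the data, the nearest neighbor rule smooths the labels over directions at a resolution imposed by the radial tail. This resolution vanishes for rapidly varying tails only, and it is of order $\min\{1,\sqrt{d/\alpha}\}$ for tail index $\alpha$. Since neither the weights nor the norm can compensate for it in general, a nonlinear treatment of the radius is needed, such as the projection of [11] or the logarithm of Corollary 1. Which radial transformation gives the best rate of convergence remains open.

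# APPENDIX

## A Couplings and Votes

**Coupling.** Let $t_j\to\infty$ be finite. Skorokhod's theorem, applied to $(1/R,\Theta(X))$, provides vectors $Z_j$ distributed as $X$ given $R>t_j$, such that $\Theta(Z_j)\to\Theta_\infty\sim\Phi$ almost surely. We take them independent of the sample. By (2), $m(Z_j)\to m_\infty(\Theta_\infty)$ almost surely. Since

$$L_{t_j}(g)=\tfrac12-\tfrac12\mathbb E[m(Z_j)g(Z_j)]$$

is minimized by $g=\operatorname{sgn}m$ at every level, (3) follows. Under Assumption 3, we can further arrange that $\|Z_j\|/t_j\to R_\infty$ almost surely, where $R_\infty$ is Pareto with index $\alpha$ and independent of $\Theta_\infty$.

**Votes.** A *top $k$-set* for a function $f$ is a set $I$ of $k$ indices such that $f(X_i)\ge f(X_j)$ for all $i\in I$, $j\notin I$. Such a set either contains or is contained in $J=\{i:f(X_i)>s\}$. Hence, for every $s$,

$$\Big|\sum_{i\in I}Y_i-\sum_{i\in J}Y_i\Big|\le|\#J-k|.\tag{7}$$

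The *vote* of $f$ is the average label over the top $k$-set obtained by breaking ties by index. We call the points of this set *selected*. The selection depends only on the inputs, so

$$\mathbb E\Big|\frac1k\sum_{i\in I}(Y_i-m(X_i))\Big|\le k^{-1/2}.\tag{8}$$

**Lemma 2** *Let $k$ be intermediate.*

*(i) If $n\mathbb P\{f_n(X)>s_n\}/k\to1$, the vote of $f_n$ equals $\mathbb E[Y\mid f_n(X)>s_n]+o_{\mathbb P}(1)$. The same holds along subsequences.*

*(ii) For any positive sequence $\tau_j\to0$, there are $n_j\to\infty$ with $k_{n_j}/n_j\sim\tau_j$.*

PROOF. (i) The variances of $\#J$ and $\sum_JY_i$ are at most $\mathbb E\#J\sim k$. Apply Chebyshev's inequality and (7).

(ii) Take for $n_j$ the largest $n$ with $k_n/n>\tau_j$. For this $n$, we have $\tau_j<k_n/n\le k_{n+1}/n\le\tau_j(n+1)/n$. ∎

**Lemma 3** *Suppose that Assumptions 1–3 hold. Let $b_n\to\infty$, and let $f_n$ be measurable functions such that $f_n(z)\le C\|z\|$ and $f_n(b_nz)/b_n\to\langle a,z\rangle$ locally uniformly. Then, for $s>0$ and $y=\pm1$,*

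$$\frac{\mathbb P\{f_n(X)>sb_n,\ Y=y\}}{\bar G(b_n)}\to s^{-\alpha}\int\langle a,u\rangle_+^\alpha\,\frac{1+y\,m_\infty(u)}2\,\Phi(du).$$

PROOF. The event implies $R>t_n:=sb_n/C$, and $\bar G(t_n)/\bar G(b_n)\to(C/s)^\alpha$. In the coupling at the levels $t_n$, the indicator of $\{f_n(Z_n)>sb_n\}$ converges almost surely to that of $\{R_\infty\langle a,\Theta_\infty\rangle>C\}$. Since $\langle a,\Theta_\infty\rangle\le C$, the latter event has probability $(\langle a,\Theta_\infty\rangle_+/C)^\alpha$ given $\Theta_\infty$. Multiply by $(1+y\,m(Z_n))/2$ and use dominated convergence. ∎

## B Technical Proofs

### Proof of Lemma 1

(i) For subgradients $a'$ of $N$ at $x$ and $a''$ at $x-z$, convexity gives

$$-\langle a',z\rangle\le N(x-z)-N(x)\le-\langle a'',z\rangle.$$

The subdifferential of $N$ is constant along rays, upper semicontinuous, and equal to $\{\nabla N(\theta)\}$ at $\theta$. Both $a'$ and $a''$ therefore tend to $\nabla N(\theta)$.

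(ii) Fix the sample. Let $T$ be the set of $\theta$ for which the $k$-th and $(k+1)$-th largest projections $\langle\theta,X_i\rangle$ coincide. The Euclidean gradient at $\theta$ is a positive multiple of $\theta$. Thus, by (i), $m(x)g_{n,k}(x)\to m_\infty(\theta)\operatorname{sgn}V_{n,k}(\theta)$ for regular $\theta\notin T$. The coupling, along a sequence of levels achieving the limit superior, yields

$$\Big|L_\infty(g_{n,k})-\frac12+\frac12\int m_\infty\operatorname{sgn}V_{n,k}\,d\Phi\Big|\le\Phi(T).$$

For $\theta$ in the support of $\Phi$, we have $\mathbb P\{\langle\theta,X\rangle>0\}>0$. At least $k+1$ projections are then positive with probability tending to one, and positive projections are almost surely distinct. Hence $\mathbb P\{\theta\in T\}\to0$, and $\mathbb E\Phi(T)\to0$ by Fubini's theorem and dominated convergence. ∎

**A reduction.** To find the limit of $\mathbb EL_{t_n}(g_{n,k})$ when $t_n\to\infty$ in $(0,\infty]$, we may pass to subsequences and assume that the $t_n$ are all finite or all infinite. In the first case, condition on the coupled test points $Z_n=r_n\theta_n$, where $r_n=\|Z_n\|>t_n$, $\theta_n\to\theta$ and $\theta$ is regular. The neighbors of $r_n\theta_n$ are the points selected by

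$$f_n(z)=\langle\theta_n,z\rangle-\frac{|z|^2}{2r_n},\tag{9}$$

because $|r_n\theta_n-z|^2=|r_n\theta_n|^2-2r_nf_n(z)$. In the second case, Lemma 1 leads to (9) with $r_n=\infty$ and $\theta_n=\theta$. By dominated convergence, it suffices in both cases to find the limit of $m_\infty(\theta)\,\mathbb E\operatorname{sgn}V_n$, where $V_n$ is the vote of (9).

### Proof of Theorem 1

**(a) $\Rightarrow$ (b).** It is enough to treat sequences of levels that are bounded or tend to infinity. The excess risk at level $t$ is at most the unconditional excess risk divided by $\bar G(t)$. Bounded sequences are thus covered by Stone's theorem [7, Theorem 6.4].

For $t_n\to\infty$, by (3) and the reduction, it suffices to show that $V_n\to m_\infty(\theta)$ in probability. Fix $\varepsilon\in(0,1)$ and let $A=\{u\in S:|u-\theta|<\varepsilon\}$. Define $b_n$ by $n\bar G(b_n)\Phi(A)=2k$, and put $c_n=\min(r_n,b_n)$, which tends to infinity. Consider

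$$C_n=\{z:\ c_n<|z|\le(1+\varepsilon)c_n,\ \Theta(z)\in A\}.$$

Rapid variation and the portmanteau theorem give $n\mathbb P\{X\in C_n\}\ge(2-o(1))k$. With probability tending to one, $C_n$ therefore contains at least $k$ sample points, and we work on this event. For large $n$, every point of $C_n$ is within $3\varepsilon c_n$ of $c_n\theta_n$.

If $r_n\le b_n$, the test point is $c_n\theta_n$, and all selected points are within $3\varepsilon c_n$ of it.

If $r_n>b_n$, put $q=c_n/r_n\in[0,1)$. We have the identity

$$2f_n(c_nw)/c_n=1+(1-q)|w|^2-|w-\theta_n|^2.$$

The right-hand side is at least $2-q-9\varepsilon^2$ when $c_nw\in C_n$, and hence whenever $c_nw$ is selected. A selected point with $|w|\le1+\varepsilon$ thus satisfies $|w-\theta_n|^2\le3\varepsilon+9\varepsilon^2\le12\varepsilon$. The expected number of sample points with $|w|>1+\varepsilon$ is $n\bar G((1+\varepsilon)b_n)=o(k)$.

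In both cases, all but $o_{\mathbb P}(k)$ selected points are within $\sqrt{12\varepsilon}\,c_n$ of $c_n\theta_n$. As $\varepsilon$ is arbitrary, (2) and (8) give $V_n\to m_\infty(\theta)$ in probability.

**(b) $\Rightarrow$ (c)** is immediate.

**(c) $\Rightarrow$ (a).** If (a) fails, there are $\lambda>1$, $c\in(0,1]$ and $t_j\to\infty$ with $\bar G(\lambda t_j)\ge c\,\bar G(t_j)$. The support of $\Phi$ is compact and infinite, so it contains distinct points that are arbitrarily close. We can thus find open sets $A,B\subset S$ of positive measure, with disjoint closures, such that $\langle\theta,u\rangle>1/\lambda$ on $A\times B$.

Let $\gamma=c\,\Phi(B)/4$. Take $m=m_\infty\circ\Theta$, where $m_\infty:S\to[-1,\gamma]$ is Lipschitz and equals $\gamma$ on $A$ and $-1$ on $B$. By Lemma 2(ii), we may work along sample sizes for which $k/n\sim2\bar G(t_j)$.

Fix $\theta\in A$. With probability tending to one, fewer than $k$ inputs have norm above $t_j$, and then every input with $\langle\theta,X_i\rangle>t_j$ is selected. This includes every input with norm above $\lambda t_j$ and direction in $B$, and there are at least $(2\gamma-o_{\mathbb P}(1))k$ of those. By (8),

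$$V_{n,k}(\theta)\le\gamma-2\gamma+o_{\mathbb P}(1).$$

By (4), the excess risk along these sample sizes is at least $\gamma\Phi(A)-o(1)$, so (c) fails. ∎

### Proof of Corollary 1

The map $\phi$ is a diffeomorphism of $\mathbb R^d\setminus\{0\}$ that preserves directions and sends $\{|x|>t\}$ onto $\{|x|>\log(1+t)\}$. The pair $(\phi(X),Y)$ thus satisfies Assumptions 1 and 2, and the risks are unchanged up to a relabeling of the levels. For $\lambda,C>1$, we have $e^{\lambda t}-1\ge C(e^t-1)$ for large $t$, whence

$$\limsup_{t\to\infty}\frac{\bar G(e^{\lambda t}-1)}{\bar G(e^t-1)}\le C^{-\alpha}.$$

Letting $C\to\infty$ shows that $|\phi(X)|$ is rapidly varying, and Theorem 1 applies. ∎

### Proof of Theorem 2

Write $\rho=\rho_d(G)$. The function $\psi$ is nonincreasing and satisfies $\psi(u+v)\le\psi(u)\psi(v)$.

**Upper bound.** We may assume $\rho<1$. Fix $h\in(\rho,1)$, so that $\psi(lh^2)\le e^{-ld}$ for all integers $l\ge1$. For $\theta$ in the support of $\Phi$ and $j\ge4$, set

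$$A_\theta=\{u\in S:|u-\theta|<h\},\qquad B_{\theta,j}=\{u\in S:jh\le|u-\theta|\le(j+1)h\}.$$

Only finitely many $B_{\theta,j}$ are nonempty. The quantity $\langle\theta,u\rangle=1-|u-\theta|^2/2$ is at least $e^{-h^2}$ on $A_\theta$ and at most $e^{-j^2h^2/2}$ on $B_{\theta,j}$.

Define $b_n$ by $n\bar G(b_n)\Phi(A_\theta)=2k$. With probability tending to one, at least $k$ inputs have norm above $b_n$ and direction in $A_\theta$. Every point selected by $\langle\theta,\cdot\rangle$ then has projection, and hence norm, above $e^{-h^2}b_n\to\infty$. A selected point with direction in $B_{\theta,j}$ must have norm above $e^{(j^2/2-1)h^2}b_n$.

Since $B_{\theta,j}$ is closed and $\lfloor j^2/2-1\rfloor\ge(j^2-3)/2$, the expected fraction of selected points with direction in $B_{\theta,j}$ has limit superior at most

$$2\,e^{-d(j^2-3)/2}\,\frac{\Phi(B_{\theta,j})}{\Phi(A_\theta)}.$$

Using (8), the uniform convergence of $m$ and the Lipschitz property, we obtain

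$$\limsup_n\mathbb E|V_{n,k}(\theta)-m_\infty(\theta)|\le4h+2h\sum_{j\ge4}(j+1)\,e^{-d(j^2-3)/2}\,\frac{\Phi(B_{\theta,j})}{\Phi(A_\theta)}.\tag{10}$$

We integrate the ratios by the covering argument used for kernel rules [7, Chapter 10]. By a volume comparison, a ball of radius $(j+1)h$ is covered by at most $(4j+5)^d$ open balls of radius $h/2$. If $C$ is the trace on $S$ of one of them, then $C\subset A_\theta$ for all $\theta\in C$, so that $\int_C\Phi(d\theta)/\Phi(A_\theta)\le1$. By Fubini's theorem,

$$\int\frac{\Phi(B_{\theta,j})}{\Phi(A_\theta)}\,\Phi(d\theta)\le\sup_{u\in S}\int_{|\theta-u|\le(j+1)h}\frac{\Phi(d\theta)}{\Phi(A_\theta)}\le(4j+5)^d.$$

The numbers $q_j=(4j+5)e^{-(j^2-3)/2}$ are less than $1$ for $j\ge4$, so $\sum_{j\ge4}(j+1)q_j^d\le\sum_{j\ge4}(j+1)q_j<0.17$. The integral of (10) is therefore at most $5h$.

The integrand in (4) is bounded by $\mathbb E|V_{n,k}(\theta)-m_\infty(\theta)|\le2$. We conclude by the reverse Fatou lemma, letting $h\downarrow\rho$.

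**Lower bound.** We surround a positive direction with exponentially many negative ones, each of which is outvoted by the center.

Assume $\rho>0$, fix $h\in(0,\rho)$ and let $c=e^{-h^2/36}>0.97$. Since $\psi(h^2)>e^{-d}$, we have $\psi(h^2/36)>e^{-d/36}$. Hence there are $t_j\to\infty$ with

$$\bar G(t_j)\le e^{d/36}\,\bar G(t_j/c).\tag{11}$$

The directions come from Varshamov's construction of linear codes. Let $q=\lfloor d/2\rfloor$ and $B=\{v\in\{\pm1\}^q:\sum_iv_i>q/3\}$. Hoeffding's inequality gives $\#B\le2^qe^{-q/18}$. Let $H$ be maximal among the multiplicative subgroups of $\{\pm1\}^q$ that meet $B$ only at the identity. For $v\notin H$, the set $H\cup vH$ is a larger subgroup, so $vH$ meets $B$. Every coset thus meets $B$, and

$$\#H\ge e^{q/18}\ge e^{(d-1)/36}.$$

For $v\in H$, define

$$u_0=\frac{(1,\dots,1)}{\sqrt{2q}},\qquad u_v=c\,u_0+\sqrt{1-c^2}\,\frac{(v,-v)}{\sqrt{2q}}$$

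in $\mathbb R^{2q}$, and append a zero coordinate if $d$ is odd. These are unit vectors of $\mathbb R_+^d$. They satisfy $\langle u_v,u_0\rangle=c$ and, for $v\ne v'$,

$$\langle u_v,u_{v'}\rangle\le c^2+(1-c^2)/3\le c.$$

The distance $\Delta=|u_v-u_0|$ satisfies $\Delta^2=2(1-c)\ge\frac{71}{72}\cdot\frac{h^2}{18}$, so that $\Delta\ge8h/35$.

Let $X=RU$, where $R\sim G$ and $U$ is independent of $R$. Let $U$ equal $u_0$ with probability $3/4$ and be uniform on the $u_v$ otherwise. Take $m=m_\infty\circ\Theta$ with $m_\infty(u)=\Delta/2-\min(\Delta,|u-u_0|)$. This law belongs to $\mathcal P_d(G)$.

Consider the event $\{\langle u_v,X\rangle>t_j\}$. The direction $u_0$ contributes $\frac34\bar G(t_j/c)$ to its probability. By (11), the direction $u_v$ contributes $\bar G(t_j)/(4\#H)\le\frac14e^{1/36}\bar G(t_j/c)$. All other directions together contribute at most $\frac14\bar G(t_j/c)$. Therefore

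$$\mathbb E[Y\mid\langle u_v,X\rangle>t_j]\ge\frac\Delta2\cdot\frac{2-e^{1/36}}{4+e^{1/36}}>0.$$

Since $H$ is a group, the probability of this event does not depend on $v$. Lemma 2 then provides a single sequence of sample sizes along which $\mathbb P\{V_{n,k}(u_v)>0\}\to1$ for every $v$, although $m_\infty(u_v)=-\Delta/2$. By (4), the limit superior of the excess risk is at least $\Delta/8\ge h/35$. Let $h\uparrow\rho$. ∎

### Proof of Theorem 3

(i) In the reduction, we may assume that the test points $x_n$ satisfy $x_n/t_n\to x=r\theta$ with $r>1$. This point belongs to the support of the law of $R_\infty\Theta_\infty$. For every $\varepsilon>0$, the portmanteau theorem gives

$$\liminf_n\mathbb P\{|X-t_nx|<\varepsilon t_n\}/\bar G(t_n)>0.$$

As $n\bar G(t_n)/k\to\infty$, this ball contains at least $k$ inputs with probability tending to one. For large $n$, all neighbors of $x_n$ then lie within $3\varepsilon t_n$ of $t_nx$. By (2), the maximum of $|m(X_i)-m_\infty(\theta)|$ over the neighbors tends to zero in probability. The labels are independent given the inputs, so

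$$m_\infty(\theta)\,\mathbb E\operatorname{sgn}V_n\to m_\infty(\theta)\,M_\kappa(m_\infty(\theta)).$$

(ii) Define $b_n$ by $n\bar G(b_n)=k$. Since $\bar G(t_n)/\bar G(b_n)\to0$, regular variation forces $t_n/b_n\to\infty$, and so $r_n/b_n\to\infty$. Lemma 3 thus applies to (9) with $a=\theta$, and gives

$$\frac nk\,\mathbb P\{f_n(X)>sb_n,\ Y=y\}\to s^{-\alpha}D(\theta)\,\frac{1+y\,\bar m(\theta)}2.\tag{12}$$

If $\kappa=\infty$, take $s=D(\theta)^{1/\alpha}$. Lemma 2(i) shows that $V_n\to\bar m(\theta)$ in probability, which suffices under the stated proviso.

If $k$ is fixed, (12) implies that the point process of the pairs $(f_n(X_i)/b_n,Y_i)$ converges to a Poisson process on $(0,\infty]\times\{\pm1\}$ [15, Proposition 3.21]. Its mean measure is the product of an infinite diffuse measure and the law of a sign with mean $\bar m(\theta)$. The marks of its $k$ highest points are therefore independent with mean $\bar m(\theta)$, and they are almost surely continuous functions of the process. Hence $\mathbb E\operatorname{sgn}V_n\to M_k(\bar m(\theta))$. For $r_n=\infty$, this last step is a labeled version of the limit theorem for implicit order statistics in [17]. ∎

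### Proof of Corollary 2

By Lemma 3, $\mathbb P\{X^{(j)}>t\}/\bar G(t)\to\int u_j\,\Phi(du)$. These limits are equal and sum to one, so each is $1/d$. The same lemma shows that $\pi_j$ exists and that

$$\int u_j\,m_\infty(u)\,\Phi(du)=\frac{2\pi_j-1}d.$$

On the orthant, the positive part in (5) can be dropped. Thus $D(\theta)=1/d$ and $\bar m(\theta)=\sum_j(2\pi_j-1)\theta_j$. Finally, $M_1(v)=v$, so

$$\Lambda_1(\bar m)=\frac12-\frac1{2d}\sum_j(2\pi_j-1)^2=\frac1d\sum_j2\pi_j(1-\pi_j).\qquad∎$$

### Proof of Theorem 4

**Step 1: reduction to half-spaces.** Since $\Phi$ has a density, it gives no mass to any cone of Lebesgue measure zero. This applies to the boundary of the closed convex cone $\mathcal C$ generated by its support. Choose a compact set $S_0\subset S\cap\operatorname{int}\mathcal C$ with $\Phi(S_0)>1-\varepsilon$. With $\|\cdot\|_*$ the dual norm, define the compact set

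$$\mathcal A=\{a:\ \|a\|_*=1,\ \langle a,\theta\rangle\ge0\text{ for some }\theta\in S_0\}.$$

If $a\neq0$ and $D(a)=0$, then $\langle a,\cdot\rangle$ is nonpositive on $\mathcal C$ and negative on its interior. Hence $D>0$ on $\mathcal A$. By (6) and continuity, there is $\beta\in(0,1)$ such that $D\ge2\beta$ and $\bar m\le-2\beta$ on $\mathcal A$. Lemma 3, applied along convergent sequences in $\mathcal A$, then gives $s_0>0$ such that

$$\mathbb P\{\langle a,X\rangle>s\}\ge\beta\,\bar G(s),\qquad\mathbb E[Y\mid\langle a,X\rangle>s]\le-\beta\qquad(a\in\mathcal A,\ s\ge s_0).\tag{13}$$

Let $\mathcal E_n(K)$ be the event that $\sum_{i\in I}Y_i<0$ for every $a\in\mathcal A$, every $k\in[K,\bar k_n]$ and every top $k$-set $I$ of $\langle a,\cdot\rangle$.

On this event, take $g\in\mathcal N_n(K)$, with norm $N$. A norm is differentiable outside a cone of measure zero. At any point of differentiability $\theta\in S_0$, we have $\langle\nabla N(\theta),\theta\rangle=N(\theta)>0$, so a positive multiple of $\nabla N(\theta)$ lies in $\mathcal A$. By Lemma 1(i), when $\|x\|$ is large and $\Theta(x)$ is close to $\theta$, the $k$ nearest neighbors of $x$ form a top $k$-set of $\langle\nabla N(\theta),\cdot\rangle$ for every $k$. Thus $g(x)=-1$ for such $x$. The coupling and Fatou's lemma give

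$$L_\infty(g)\ge\int_{S_0}\frac{1+m_\infty}2\,d\Phi\ge p_\infty-\varepsilon.$$

Hence $Q_n(K)\ge\mathbb P(\mathcal E_n(K))$.

**Step 2: many neighbors.** We use [10, Theorem 1]. For a class of sets of VC dimension $v$ whose union has probability at most $\tau$, with probability at least $1-\delta$, all sample counts differ from their means by at most

$$C\big(\sqrt{n\tau v\log(1/\delta)}+\log(1/\delta)\big),$$

where $C$ is an absolute constant.

For integers $l\ge1$ with $2^l<n\bar G(0)$, define $r_l$ by $n\bar G(r_l)=2^l$. Apply the inequality with $\delta=2^{-l}$ to the sets $\{x:\langle a,x\rangle>s,\ \|x\|>r_l\}\times\{y\}$, whose VC dimension is bounded in terms of $d$. The deviations are $O(\sqrt{l2^l})$. For every sufficiently large $l_0$, there is thus an event $\mathcal F_n$ of probability at least $1-2^{1-l_0}$ on which they are at most $\beta^22^l/10$ for all $l\ge l_0$.

Let $K=2^{l_0}$, $a\in\mathcal A$ and $K\le k\le\bar k_n$. For $n$ large, uniformly in $a$ and $k$, there is $s\ge s_0$ with $n\mathbb P\{\langle a,X\rangle>s\}=k$. By (13) and $\|a\|_*=1$,

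$$k\le n\bar G(s)\le k/\beta.$$

The smallest $l$ with $2^l>n\bar G(s)$ satisfies $l\ge l_0$, $2^l\le2k/\beta$ and $r_l<s$. On $\mathcal F_n$, the set $J=\{i:\langle a,X_i\rangle>s\}$ therefore satisfies

$$|\#J-k|\le\tfrac25\beta k,\qquad\sum_{i\in J}Y_i\le-\tfrac35\beta k.\tag{14}$$

By (7), every top $k$-set has a negative sum of labels, so $\mathcal F_n\subset\mathcal E_n(K)$. Since $\mathcal E_n(K)$ increases with $K$ and $l_0$ can be arbitrarily large, the second assertion follows.

**Step 3: few neighbors.** Fix $l_0\ge4$ as above, so that $\mathbb P(\mathcal F_n)\ge7/8$, and keep $K=2^{l_0}$. Put $\nu=3K/\beta$, define $r$ by $n\bar G(r)=\nu$, and let $T=\{i:\|X_i\|>r\}$. Choose $\gamma\in(0,1)$ such that $\nu\,\Phi\{m_\infty\ge1-2\gamma\}<1/8$. Consider three events, which depend only on the inputs.

1. For all $a\in\mathcal A$ and $k\le K$, every top $k$-set of $\langle a,\cdot\rangle$ lies in $T$. This holds on $\mathcal F_n$, because (14) with $k=2K$ gives $\#J\ge K$, and the corresponding $s$ exceeds $r$.
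2. $\#T\le8\nu$. This has probability at least $7/8$ by Markov's inequality.
3. $m(X_i)\le1-2\gamma$ for all $i\in T$. This has probability at least $7/8$ for large $n$, by a union bound, the coupling and the choice of $\gamma$.

Their intersection $\mathcal H_n$ satisfies $\mathbb P(\mathcal H_n\cap\mathcal E_n(K))\ge5/8$. Given inputs in $\mathcal H_n$, all labels in $T$ equal $-1$ with probability at least $\gamma^{8\nu}$. Conditioning on this cannot decrease the probability of $\mathcal E_n(K)$, since the labels are conditionally independent and $\mathcal E_n(K)$ is preserved when a label is lowered.

When $\mathcal H_n$ and $\mathcal E_n(K)$ hold and all labels in $T$ equal $-1$, the event $\mathcal E_n(1)$ holds. Hence $\mathbb P(\mathcal E_n(1))\ge\frac58\gamma^{8\nu}$ for large $n$. ∎

### Proof of Proposition 1

**The assumptions.** By [18], a logistic vector with parameter $\delta$ can be written as $\xi W$, where

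$$W_j=E_j^{-\delta}/\Gamma(1-\delta),\qquad \xi=\Gamma(1-\delta)\,\zeta^\delta.$$

Here the $E_j$ are standard exponential, $\zeta$ has Laplace transform $e^{-s^\delta}$, and all these variables are independent. We have $\mathbb EW_j=1$, and $t\,\mathbb P\{\xi>t\}$ is bounded and tends to $1$. Write $W^\pm$ for the vectors of the two classes. By dominated convergence,

$$t\,\mathbb P\{R>t,\ \Theta(X)\in B\mid Y=\pm1\}\to\mathbb E\big[\|W^\pm\|\,\mathbf 1\{\Theta(W^\pm)\in B\}\big]=:d\cdot\Phi_\pm(B),$$

$$t\,\mathbb P\{\langle a,X\rangle>t\mid Y=\pm1\}\to\mathbb E\langle a,W^\pm\rangle_+=:D_\pm(a).$$

The $\Phi_\pm$ are probability measures with densities, carried by the open orthant. Thus Assumptions 1 and 3 hold with $\alpha=1$ and $\Phi=p\Phi_++(1-p)\Phi_-$, and $\pi_j=p_\infty=p$.

Write the logistic distribution function as $e^{-\ell}$, where $\ell$ is homogeneous of degree $-1$. Its density is $e^{-\ell}$ times a sum of continuous homogeneous functions. The term of degree $-d-1$ is $-\partial_1\cdots\partial_d\ell$, which is positive, and all other terms have lower degree. The likelihood ratio of the two classes at $tx$ therefore converges to a positive continuous limit, locally uniformly on the open orthant. This gives Assumption 2, with $|m_\infty|<1$.

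**Condition (6).** We use the classical single-crossing criterion for the convex order. Build $W_1^+$ and $W_1^-$ from the same $E_1$. There is $w_0$ such that $W_1^--W_1^+$ has the sign of $W_1^+-w_0$. For a convex function $\varphi$ with right derivative $\varphi'$,

$$\varphi(W_1^-)-\varphi(W_1^+)\ge\varphi'(W_1^+)(W_1^--W_1^+)\ge\varphi'(w_0)(W_1^--W_1^+),$$

and the last term has mean zero. Replacing the independent coordinates one at a time gives $D_+(a)\le D_-(a)$ for all $a\in\mathbb R^d$. By Lemma 3, whenever $D(a)>0$,

$$\bar m(a)=\frac{pD_+(a)-(1-p)D_-(a)}{pD_+(a)+(1-p)D_-(a)}\le2p-1.$$

This proves (6) for $p<1/2$.

**The optimal risk.** For $c>1$, let $B_c=\{u:\max_ju_j\le c\min_ju_j\}$. Predicting $+1$ exactly on these directions shows that

$$L_\infty^*\le p\,(1-\Phi_+(B_c))+(1-p)\,\Phi_-(B_c).$$

As $\delta_+\to0$, we have $W^+\to(1,\dots,1)$ in $L^1$, so $\Phi_+(B_c)\to1$. Since $\Phi_-(B_c)\to0$ as $c\downarrow1$, it follows that $L_\infty^*\to0$.

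Now let $d=4$. By symmetry, the mass of $B_c$ for the parameter $\delta$ is $\mathbb E[W_1\mathbf 1\{\max_jE_j\le r\min_jE_j\}]$, where $r=c^{1/\delta}$. Weighting by $W_1$ turns $E_1$ into a Gamma variable $E$ with shape $1-\delta$. Distinguishing whether or not the minimum is attained at $j=1$, this mass equals

$$\mathbb E\big[(e^{-E}-e^{-rE})^3\big]+3\,\mathbb E\int_{E/r}^{E}e^{-x}(e^{-x}-e^{-rx})^2\,dx.$$

With $c_i=3+i(r-1)$, this is

$$\sum_{i=0}^3(-1)^i\binom3i(1+c_i)^{\delta-1}+3\sum_{i=0}^2(-1)^i\binom2i\frac{(1+c_i/r)^{\delta-1}-(1+c_i)^{\delta-1}}{c_i}.$$

For $c=1.7$, the value is $0.959\ldots$ at $\delta=0.1$ and $0.059\ldots$ at $\delta=0.5$. Hence $L_\infty^*<0.06$. ∎
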